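# How Many Removals Reveal a Deep Community?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy local Fiedler vector centrality (LFVC) searches for communities by repeatedly removing the edge or node at which the current Fiedler vector varies most. We ask how many removals it makes when deleting $k$ noise edges, or $q$ noise nodes, would separate the communities. The noise is adversarial, subject to a bound on its total size. For edge removal, the answer changes at a constant value of the spectral gap of the communities. If the gap exceeds $1/2$, then $O(k)$ removals suffice, and $(1+o(1))k$ suffice when noise is a vanishing part of each degree. For every gap below $1/5$, there are bounded-degree graphs in which constantly many noise edges cause a constant fraction of all edges to be removed. For node removal between two sufficiently good expanders, with degrees of order $d$, the worst-case cost is $\Theta(q\log d)$.

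## I. Introduction

Many community detection methods work by taking a network apart. They remove the most central edge or node, recompute the centralities, and continue until communities appear as connected components [1]. Chen and Hero [2] called a community *deep* if it becomes visible only after such removals. To choose the removals they proposed LFVC, which measures the local variation of the Fiedler vector.

The guarantee in [2] is a $(1-1/e)$ approximation for a submodular function built from one fixed Fiedler vector. It does not bound the number of removals needed to expose a community. That number is hard to control because mistakes can feed on themselves. Removing a community edge weakens the community near that edge, which can attract the next removal to the same place.

This paper compares the cost of greedy LFVC with the cost of deleting the noise itself. We prove the following.

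1. If the communities have spectral gap above $1/2$, cascades of mistakes are contained. Each community has a core that edge-LFVC never damages, and the cores are separated within $O(k)$ removals (Theorem 1).
2. A positive gap is not enough. Below $1/5$, constantly many noise edges can start a cascade of linear length (Theorem 2).
3. On sufficiently good expanders, node-LFVC loses at most a factor logarithmic in the degree, and this loss can occur (Theorems 3 and 4).

The upper bounds allow constant degrees, any number of communities, and any tie-breaking rule. The noise may overwhelm individual nodes, and the observed graph need not have an eigengap. To our knowledge, these are the first bounds of this kind for LFVC under adversarial noise.

Sec. II reviews LFVC and earlier work. Sec. III gives the model and the main lemma. Sec. IV states the theorems, Sec. V applies them to random communities, and Sec. VI concludes. The proofs are in the appendices. Graphs are simple and unweighted, $N(v)$ is the neighborhood of $v$, and $\mathbf 1_S$ is the indicator vector of $S$. Inequalities between vectors are entrywise, and $H_d=\sum_{j=1}^d 1/j$.

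## II. Fiedler Vectors, Greedy Removal, and Related Methods

### A. Edge-LFVC and node-LFVC

Let $L$ be the unnormalized Laplacian of a connected graph. Its second smallest eigenvalue $\lambda$ is the *algebraic connectivity*, and a corresponding eigenvector $y$ is a *Fiedler vector*. Following [2],

$$\text{edge-LFVC}(v,w)=(y_v-y_w)^2,\qquad \text{node-LFVC}(v)=\sum_{w\in N(v)}(y_v-y_w)^2 .$$

We call $|y_v-y_w|$ the *drop* of $y$ on the edge $vw$.

> **Algorithm 1: Greedy LFVC at resolution $\beta$**
>
> While some non-singleton component has algebraic connectivity at most $\beta$:
> 1. Choose any such component and any Fiedler vector of it.
> 2. Remove an edge of that component with the largest edge-LFVC. In the node version, remove a node with the largest node-LFVC.

The procedure in [2] always selects the largest component and stops after a prescribed number of removals. Sec. IV-C relates the two rules.

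### B. Two spectral estimates

Write $\partial S$ for the number of edges leaving $S$. The following facts are standard.

**Lemma 1.** *Let a connected graph have algebraic connectivity $\lambda$ and Fiedler vector $y$.*

*(a) For disjoint nonempty sets $S,S'$, we have $\lambda\le 2\max\{\partial S/|S|,\ \partial S'/|S'|\}$.*

*(b) Suppose $S$ induces a subgraph of algebraic connectivity $\lambda_S>\lambda$. For $v\in S$ let $e_v=\sum_{w\in N(v)\setminus S}(y_v-y_w)$, and let $\bar y_S$ be the average of $y$ on $S$. Then*

$$\|y|_S-\bar y_S\|_2\le \|e\|_2/(\lambda_S-\lambda).$$

*Proof.* See Appendix A.

### C. Earlier work

Ghosh and Boyd [3] used the score $(y_v-y_w)^2$ to choose edges to add. Repeatedly removing the most heavily loaded edge is also the rule in fuse models of fracture [4].

Guarantees for spectral clustering usually concern a single eigenvector computation. They assume an eigengap in the observed graph [5] or random cross edges [6], [7]. For instance, the exact recovery theorem for deterministic clusters in [7] has independent cross edges and internal degrees of order at least $\sqrt n$. Algorithms designed for robustness tolerate adversarial edges or nodes [8]–[10]. Those results do not apply to LFVC, and we do not claim that LFVC outperforms those algorithms.

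Our construction of cores is modeled on the expander trimming of Saranurak and Wang [11], in which edges to discarded nodes become new sources of flow. The closest version we know is in Peng, Sachdeva, Zhang and Zhao [12, App. A.1], who prune the nodes at which a leaky potential reaches a cap. These methods certify that the remainder expands.

We need more than expansion. For every load of at most one unit per boundary edge, the electrical current on each core edge must be *strictly below one*. Expansion alone permits electrical congestion of order $\log n$ [13], and Theorem 2 shows that the property we need can fail at a constant gap. For node removal we also adapt the harmonic charging argument and the classical bad example for greedy covering [14], [15].

## III. Deep Communities under Arbitrary Noise

We use the signal plus noise model of [2], with the random noise replaced by arbitrary noise. The signal consists of $g$ disjoint connected non-singleton graphs, the *communities*, on node sets $C_1,\dots,C_g$. The observed graph also has a set $R$ of $q$ *noise nodes* and $k$ additional *noise edges*, which may be placed anywhere.

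For a community node $v$, let $d_v$ count its community edges and $f_v$ its noise edges. Put

$$d=\min_v d_v,\qquad k_i=\sum_{v\in C_i}f_v,\qquad \operatorname{vol}(S)=\sum_{v\in S}d_v .$$

We write $v\sim w$ when $vw$ is a community edge.

Fix a community $C$. Its random walk matrix $P$ has entries $P_{vw}=1/d_v$ for $v\sim w$. It is self-adjoint for $\langle x,x'\rangle=\sum_v d_vx_vx'_v$, whose norm we denote by $\|\cdot\|$. A vector $x$ is *centered* if $\langle x,\mathbf 1\rangle=0$. The community has *gap at least $\gamma$* if

$$\langle x,(I-P)x\rangle\ge\gamma\|x\|^2\quad\text{for all centered }x .$$

Let $\tau$ be the least number such that, in every community,

$$\|x\|_\infty\le\tau\|(I-P)x\|_\infty\quad\text{for all centered }x. \tag{1}$$

Always $\tau\ge1/2$. Sec. V shows that $\tau$ is at most logarithmic in the community size for expanders, and bounded for dense random graphs.

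Given $0<\varepsilon\le1/8$ and $0<\eta\le 1/2-\varepsilon$, define

$$\alpha=\frac{\varepsilon^3}{16\tau},\qquad \beta=\frac{\varepsilon\alpha d}{8},\qquad \Gamma=((1+\alpha)I-P)^{-1}=\sum_{j\ge0}\frac{P^j}{(1+\alpha)^{j+1}} . \tag{2}$$

The matrix $\Gamma$ is nonnegative, with row sums $1/\alpha$. Since $(1+\alpha)\Gamma=I+\Gamma P$,

$$\Gamma p\ge \frac{p}{1+\alpha}\ \text{ for } p\ge0,\qquad (\Gamma\mathbf 1_S)_v\le(\Gamma P\mathbf 1_S)_v\ \text{ for } v\notin S. \tag{3}$$

A nonempty set $K\subseteq C$ is *shielded* by a vector $p\in\mathbb R^C$ if

- (S1) $p\ge P\mathbf 1_{C\setminus K}$;
- (S2) $K=\{v:(\Gamma p)_v<\eta\}$;
- (S3) $\sum_{v\in K}d_vp_v\le\eta\beta|K|$.

One should think of $d_vp_v$ as the largest current that can enter $K$ at $v$, and of $\Gamma p$ as the resulting potential. The next lemma shows that low eigenvectors are flat on a shielded set, whatever happens outside it.

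**Lemma 2.** *Let $K$ be shielded by $p$. Then $K$ is connected by community edges. Suppose further that $0\le\lambda\le\beta$ and*

$$\Big|\sum_{w\in K,\,w\sim v}(y_v-y_w)-\lambda y_v\Big|\le d_vp_v\qquad(v\in K). \tag{4}$$

*If $\hat y$ is the degree-weighted mean of $y$ on $K$, then $|y_v-\hat y|\le(1+\varepsilon)\eta$ for all $v\in K$.*

*Proof.* See Appendix B.

## IV. The Cost of Greedy LFVC Removal

### A. Edge-LFVC

**Theorem 1.** *For each $\gamma\in(1/2,1]$ there are $c_1,c_2>0$ with the following property. Suppose each community has gap at least $\gamma$ and satisfies $k_i\le c_1d|C_i|/\tau$. Let $\beta=c_2d/\tau$. Then there are cores $K_i\subseteq C_i$, connected by community edges, with $|K_i|\ge\frac78|C_i|$ and*

$$\operatorname{vol}(C_i\setminus K_i)\le\frac{64}{(2\gamma-1)^2}\sum_{v\in C_i}\min\Big\{\frac{f_v^2}{d_v},\,d_v\Big\}, \tag{5}$$

*such that throughout every run of the edge version of Algorithm 1:*

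*(a) no community edge with both ends in a core is removed;*

*(b) any component containing two cores has algebraic connectivity at most $\beta$.*

*Consequently, the run ends with the cores in distinct components after at most*

$$\Big(1+\frac{128\rho}{(2\gamma-1)^2}\Big)k \tag{6}$$

*removals, where $\rho=\min\{1,\max_v f_v/d_v\}$.*

*Proof.* See Appendix C.

The factor in (6) does not depend on the size of the graph or on the number of communities. By (5), the damage to a community is controlled by the noise touching that community alone.

One might expect any positive gap to suffice, at the price of a worse constant. This is false.

**Theorem 2.** *For each $\gamma\in(0,1/5)$ there are constants $k$ and $c>0$ and a family of $n$-node graphs of bounded degree, with $n\to\infty$, as follows. Each graph consists of two communities of gap at least $\gamma$, joined by $k$ noise edges. Up to its first disconnection of the graph, greedy edge-LFVC removes at least $cn$ community edges and no noise edge. That disconnection places at least $cn$ nodes of $C_1$ in the component of $C_2$. The algebraic connectivity is $O(1/n)$ throughout.*

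*Proof.* See Appendix D.

These graphs have $\tau=O(\log n)$, so they meet every hypothesis of Theorem 1 except $\gamma>1/2$. The community $C_1$ contains a long strip of nodes, each firmly attached to the rest of $C_1$. The noise pulls on one end of the strip, and the algorithm peels it off one layer at a time.

### B. Node-LFVC

Now suppose every noise edge has an endpoint in $R$, so that removing the $q$ noise nodes separates the communities. Let $q_i$ be the number of noise nodes adjacent to $C_i$, and put $s_i=q_i+k_i/d$.

**Theorem 3.** *There are absolute constants $c_1,c_2,c_3>0$ with the following property. Suppose that in each community $C_i$:*

- *$d\le d_v\le2d$ for all $v$;*
- *the eigenvalues of $P$ on centered vectors have modulus at most $c_1/\sqrt{H_d}$;*
- *$s_iH_d\le c_1|C_i|/\tau$.*

*Run the node version of Algorithm 1 with $\beta=c_2d/\tau$. At every stage there are connected cores $K_i\subseteq C_i$ of unremoved nodes with*

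$$|C_i\setminus K_i|\le c_3H_ds_i\le|C_i|/8,$$

*and any component containing two cores has algebraic connectivity at most $\beta$. Consequently, the run ends with the cores in distinct components after at most $q+c_3H_d\sum_is_i$ removals.*

*Proof.* See Appendix E.

If $g$ is fixed and the noise nodes have average degree $O(d)$, this bound is $O(q\log d)$. The logarithm is needed even when the communities are cliques.

**Theorem 4.** *For every large $q$ there is an instance of Theorem 3 with two cliques of degree $d=q^5-1$, and $q$ noise nodes of degree at most $2d$, on which greedy node-LFVC needs at least $q(\ln q-2)=\Omega(q\log d)$ removals to disconnect the graph. None of these removals is a noise node.*

*Proof.* See Appendix F.

### C. Choice of component

The resolution $\beta$ is needed only to decide when to stop. Always selecting the non-singleton component of least algebraic connectivity is a valid run of Algorithm 1 until the cores are separated.

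The same holds for the largest-component rule of [2] when $g=2$ and $q\le(|C_1|+|C_2|)/2$. In that case a component containing both cores has more than half of all nodes.

## V. Deep Community Detection with Random Communities

*Sparse communities.* Let $x$ be centered and put $r=(I-P)x$. Then $x=\int_0^\infty e^{-t(I-P)}r\,dt$. The integrand has maximum norm at most $\min\{1,|C|e^{-\gamma t}\}\|r\|_\infty$. Hence

$$\tau\le(1+\ln\max_i|C_i|)/\gamma .$$

By Friedman's theorem [16], for fixed $d\ge3$ the nontrivial adjacency eigenvalues of a random $d$-regular graph on $N$ nodes have modulus at most $2\sqrt{d-1}+o(1)$, with probability tending to one. For $d\ge15$ we have $2\sqrt{d-1}/d<1/2$. So Theorem 1 applies to any fixed number of such communities, with up to order $N/\log N$ noise edges chosen after seeing them. When $d$ exceeds an absolute constant, the spectral hypothesis of Theorem 3 holds too.

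*Dense communities.* Suppose $\sum_w\min\{P_{vw},P_{v'w}\}\ge\kappa$ for all $v,v'$. Then $P$ contracts $\max x-\min x$ by the factor $1-\kappa$, so $\tau\le2/\kappa$. For Erdős–Rényi communities of fixed density $p_{\rm in}$, degrees and codegrees concentrate, giving $\kappa=p_{\rm in}-o(1)$, and the gap tends to one. Theorem 1 then allows adversarial noise amounting to a constant fraction of all edges.

## VI. Conclusion

Greedy edge-LFVC separates communities at a cost proportional to the noise when their gap exceeds $1/2$. Below $1/5$, its cost cannot be bounded by any function of the amount of noise. Greedy node-LFVC pays a logarithmic factor on sufficiently good expanders, and that factor is tight.

We have not located the critical gap within $[1/5,1/2]$. We also do not know whether the factor $\tau$ in the noise budget is necessary.

## Appendix A: Proof of Lemma 1

For (a), the vector $x=\mathbf 1_S/|S|-\mathbf 1_{S'}/|S'|$ sums to zero and has $\|x\|_2^2=1/|S|+1/|S'|$. Also $x^TLx\le2\partial S/|S|^2+2\partial S'/|S'|^2$. Its Rayleigh quotient gives the bound.

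For (b), let $L_S$ be the Laplacian of the induced subgraph. The eigenvalue equation reads $(L_S-\lambda I)y|_S=-e$. Project onto the vectors with sum zero, where $L_S-\lambda I$ has eigenvalues at least $\lambda_S-\lambda$. ∎

## Appendix B: Proof of Lemma 2

Put $Y=C\setminus K$ and $u=\Gamma p$. For $h\in\mathbb R^K$, define

$$(\Delta h)_v=\frac1{d_v}\sum_{w\in K,\,w\sim v}(h_v-h_w).$$

The matrix $I-\Delta$ is stochastic and self-adjoint for the weights $d_v$. Thus $\Gamma_K=(\alpha I+\Delta)^{-1}$ is nonnegative, has row sums $1/\alpha$, and preserves centered vectors.

**Step 1.** We claim that every centered $h\in\mathbb R^K$ satisfies

$$\|h\|_\infty\le(2\tau/\varepsilon^2)\|\Delta h\|_\infty . \tag{7}$$

Extend $h$ by zero to $C$. Let $\alpha'=\varepsilon/(2\tau)\ge\alpha$, and define $\Gamma'$ as in (2) with $\alpha'$ in place of $\alpha$. Then $0\le\Gamma'\le\Gamma$ entrywise, and

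$$h=\Gamma'(I-P)h+h',\qquad h'=\alpha'\Gamma'h .$$

The vector $h'$ is centered, $\|h'\|_\infty\le\|h\|_\infty$, and $(I-P)h'=\alpha'(h-h')$. So (1) gives $\|h'\|_\infty\le\varepsilon\|h\|_\infty$.

For $v\in K$ we have $((I-P)h)_v=(\Delta h)_v+(P\mathbf 1_Y)_vh_v$. For $v\in Y$ we have $|((I-P)h)_v|\le\|h\|_\infty$. Therefore

$$|(I-P)h|\le\|\Delta h\|_\infty\mathbf 1+\|h\|_\infty(P\mathbf 1_Y+\mathbf 1_Y).$$

On $K$, (3), (S1) and (S2) give $\Gamma\mathbf 1_Y\le\Gamma P\mathbf 1_Y\le u<\eta$. It follows that

$$\|h\|_\infty\le\|\Delta h\|_\infty/\alpha'+(2\eta+\varepsilon)\|h\|_\infty .$$

Since $2\eta+\varepsilon\le1-\varepsilon$, this proves (7). In particular the kernel of $\Delta$ contains only constants, so $K$ is connected.

**Step 2.** For $v\in K$, (S2) gives

$$((\alpha I+\Delta)u|_K)_v=p_v+\frac1{d_v}\sum_{w\in Y,\,w\sim v}(u_w-u_v)\ge p_v .$$

Hence $\Gamma_K(p|_K)\le u|_K<\eta$.

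**Step 3.** Let $x=y|_K-\hat y$ and $M=\|x\|_\infty$. Sum the expression inside the absolute value in (4) over $K$. The edge terms cancel, so (S3) gives $\lambda|\bar y_K|\le\eta\beta$. Thus $\lambda|y_v|\le\beta(\eta+2M)$ on $K$, and (4) yields

$$|(\Delta x)_v|\le p_v+\varepsilon\alpha(\eta+2M)/8 .$$

Write $x=\Gamma_K\Delta x+h$ with $h=\alpha\Gamma_Kx$. Then $h$ is centered, $\|h\|_\infty\le M$, and $\Delta h=\alpha(x-h)$. By (7), $\|h\|_\infty\le4\tau\alpha M/\varepsilon^2=\varepsilon M/4$. Together with Step 2, this gives

$$M\le\eta+\varepsilon\eta/8+\varepsilon M/2 .$$

As $\varepsilon\le1/8$, we conclude that $M\le(1+\varepsilon)\eta$. ∎

## Appendix C: Proof of Theorem 1

Set $\varepsilon=(2\gamma-1)/(8\gamma)$ and $\eta=1/2-\varepsilon$, so that

$$\eta-\frac{1-\gamma}{2\gamma}=3\varepsilon . \tag{8}$$

Take $\alpha,\beta,\Gamma$ from (2), which means $c_2=\varepsilon^4/128$. Fix $C=C_i$, and put $\phi_v=\min\{f_v/d_v,1\}$. Both $\langle\phi,\mathbf 1\rangle$ and $\|\phi\|^2$ are at most $k_i$.

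**Construction of the core.** Start with $z=0\in\mathbb R^C$. While some $v$ has $z_v=0$ and $(\Gamma(\phi+Pz))_v\ge\eta$, raise $z_v$ continuously to $1$. This inequality at $v$ persists from then on, because $\Gamma P$ is nonnegative. The process ends at some $z=\mathbf 1_Z$. Put

$$K=C\setminus Z,\qquad p=\phi+P\mathbf 1_Z .$$

Then (S1) and (S2) hold.

**Size of the core.** Let $m=\langle z,\mathbf 1\rangle$ and

$$\Psi(z)=\langle z,\Gamma\phi\rangle+\tfrac12\langle z,\Gamma Pz\rangle-\eta m .$$

The derivative of $\Psi$ in $z_v$ is $d_v[(\Gamma(\phi+Pz))_v-\eta]$, which is nonnegative while $z_v$ is being raised. Hence $\Psi\ge0$ throughout.

On centered vectors, $\Gamma$ has norm at most $1/\gamma$, and the eigenvalues of $\Gamma P$ are at most $(1-\gamma)/\gamma$. On constant vectors, both matrices act as $1/\alpha$. Using $\|z\|^2\le m$ and (8), we obtain

$$0\le\Psi\le\frac{\sqrt m\,\|\phi\|}{\gamma}+\frac{m(k_i+m/2)}{\alpha\operatorname{vol}(C)}-3\varepsilon m . \tag{9}$$

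Put $m_*=\|\phi\|^2/(\gamma\varepsilon)^2$, which is the right side of (5). For small $c_1$, both $k_i$ and $m_*$ are at most $\varepsilon\alpha\operatorname{vol}(C)$. Then (9) shows that $m\le2\varepsilon\alpha\operatorname{vol}(C)$ implies $m\le m_*$. Since $m$ moves continuously from zero, it never exceeds $m_*$. This proves (5).

We now have $|Z|\le m_*/d$ and $\sum_{v\in K}d_vp_v\le k_i+m_*$. For small $c_1$, these give $|K|\ge\frac78|C|$ and (S3). So $K$ is shielded by $p$.

**The run.** By (3) and (S2), $\phi_v<1$ on $K$. Thus for $v\in K$, the number $d_vp_v$ counts exactly the original edges at $v$ other than community edges inside $K$.

Suppose no community edge inside $K$ has yet been removed. By Lemma 2, $K$ lies in one component. If the algorithm selects that component, scale its Fiedler vector so that the largest drop is $1$. The eigenvalue equation then implies (4). By Lemma 2, every edge inside $K$ has drop at most

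$$2(1+\varepsilon)\eta=(1+\varepsilon)(1-2\varepsilon)<1 .$$

No such edge is removed, and (a) follows by induction.

By (S3), $\partial K_i\le\eta\beta|K_i|$ for every $i$. Lemma 1(a) now gives (b).

Every removed edge is a noise edge or a community edge touching some $C_i\setminus K_i$. Finally, $\min\{f_v^2/d_v,d_v\}\le\rho f_v$ and $\sum_ik_i\le2k$. So (5) gives (6). ∎

## Appendix D: Proof of Theorem 2

**The graph.** Choose positive integers $l,\omega$ such that $\sigma=l/\omega$ satisfies

$$\sigma<1/2,\qquad \sigma/(2+\sigma)>\gamma .$$

Let $D$ be a large even constant and $\xi>0$ a small constant. Let $N\to\infty$ and $J=\lfloor\xi N\rfloor$. Implied constants below depend only on $l$ and $\omega$.

Take two $D$-regular graphs $B_1,B_2$ on $N$ nodes each, with algebraic connectivity at least $D/2$. They exist by [16]. Choose $T_0\subset B_2$ of size $\omega$, and add new layers $T_1,\dots,T_J$ of $\omega$ nodes each. Join $T_{m-1}$ completely to $T_m$ for $1\le m\le J$. Join each new node to $B_1$ by $l$ edges, called *anchors*, using each node of $B_1$ at most once.

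The communities are $C_1=B_1\cup T_1\cup\dots\cup T_J$ and $C_2=B_2$. The noise consists of the $\omega^2$ edges between $T_0$ and $T_1$.

Let $x$ be a vector on $C_1$, shifted to have average zero on $B_1$. On each anchor use $(a-b)^2\ge(1-\delta)a^2-b^2/\delta$, for $0<\delta<1$. Summing over the edges of $C_1$ gives

$$\sum_{vw}(x_v-x_w)^2\ge\Big(\frac D2-\frac1\delta\Big)\sum_{v\in B_1}x_v^2+(1-\delta)\,l\sum_{v\in C_1\setminus B_1}x_v^2 . \tag{10}$$

Degrees are at most $D+1$ on $B_1$ and at most $2\omega+l$ on the new layers. For small $\delta$ and large $D$, (10) shows that $C_1$ has gap at least $\gamma$. The gap of $C_2$ is at least $1/2$.

Say the graph is at *stage $j$* if all anchors of $T_1,\dots,T_{j-1}$ are gone, $T_j$ retains at least one anchor, and no edge other than an anchor of $T_1,\dots,T_j$ has been removed.

**Claim.** *At stage $j$, every edge of largest LFVC is an anchor of $T_j$.*

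Given the claim, the algorithm removes all $l\omega J$ anchors, and only the last removal disconnects the graph. The $\omega J$ new nodes then lie in the component of $C_2$. As $n=2N+\omega J$, the theorem follows from the claim and (12) below.

**The harmonic potential.** Let $V$ vanish on $B_1$, be a positive constant on $B_2$, and be harmonic at the new nodes of the current graph. By symmetry, $V$ is constant on each layer other than $T_j$. Scale it so that $V=1$ on $T_{j-1}$, and let $U_m$ be its average on $T_m$.

Let $r<1$ solve $r+1/r=2+\sigma$. Since $\sigma<1/2$, we have $r>1/2$. For $m>j$, the ratios $r_m=U_m/U_{m-1}$ satisfy

$$r_J=\frac1{1+\sigma},\qquad r_m=\frac1{2+\sigma-r_{m+1}}\quad(m<J).$$

Backward induction gives $r\le r_m\le1/(1+\sigma)$.

Suppose $j<J$, and put $t=U_{j+1}$. A node $v\in T_j$ with $l_v$ remaining anchors has $V_v=(1+t)/(2+l_v/\omega)$. Therefore

$$\frac{r(1+t)}{2+\sigma}\le t\le\frac{1+t}{2(1+\sigma)},$$

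which gives $r^2\le t\le1/(1+2\sigma)$. It follows that for $v\in T_j$,

$$r\le V_v\le\frac{1+t}2,\qquad V_v-t\ge\frac{1-(1+\sigma)t}{2+\sigma}\ge\frac\sigma5 . \tag{11}$$

An anchor at $v\in T_j$ has drop $V_v$. The other drops are as follows.

- Between $T_{j-1}$ and $T_j$, they are at most $1-r<1/2$.
- Between earlier layers, they equal $1-U_j\le1-r$, by harmonicity.
- Between $T_j$ and $T_{j+1}$, they are at most $(1-t)/2\le1/2$.
- Between later layers and on later anchors, they are at most $t$.
- Inside $B_1$ and $B_2$, they vanish.

If $j=J$, then $V_v=1/(1+l_v/\omega)\in[r,1]$, and only the first, second and last cases occur.

Thus all drops of $V$ are at most $1$. By (11), the drop on each anchor of $T_j$ exceeds the drop on every edge of another kind by at least $\mu=\min\{r-1/2,\sigma/5\}>0$.

**Comparison with the Fiedler vector.** Consider the test vector equal to $0$ on $B_2$, to $\min\{m,j\}$ on $T_m$, and to $j$ on $B_1$. Its energy is $j\omega^2$, and its squared distance from the constants is at least $Nj^2/2$. Hence

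$$\lambda\le2\omega^2/(jN). \tag{12}$$

Scale a Fiedler vector $y$ so that its largest drop is $1$. Only $\omega^2$ edges leave $B_2$, so Lemma 1(b) gives $y=\bar y_{B_2}+O(1/D)$ on $B_2$.

Next let $S=B_1\cup\bigcup_{m>j}T_m$. The argument for (10), with $\delta=1/2$, gives $\lambda_S\ge1/2$. Since $\partial S=O(1)$, Lemma 1(b) gives $\|y|_S-\bar y_S\|_2=O(1)$. The vector of drops on all remaining anchors therefore has Euclidean norm $O(1)$. Applying Lemma 1(b) to $B_1$ now gives $y=\bar y_{B_1}+O(1/D)$ on $B_1$.

Summing the eigenvalue equation over $B_2$ gives $\lambda|\bar y_{B_2}|\le\omega^2/N$. Also $|y_v-\bar y_{B_2}|\le j+3$ for every new node $v$. Indeed, the first $j$ layers are within $j$ steps of $B_2$, and each later node is reached from $T_j$ through two anchors and the nearly constant set $B_1$. By (12), $\lambda|y_v|=O(1/N)$.

Write $y=h+h'$, where $h$ agrees with $y$ on $B_1\cup B_2$ and is harmonic elsewhere. By the maximum principle,

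$$h=\bar y_{B_1}+aV+O(1/D)$$

for some scalar $a$. The vector $h'$ is the potential produced by injecting current $\lambda y_v$ at each new node $v$, with $B_1\cup B_2$ grounded. A unit current from one node to ground puts at most one unit on any edge. By superposition, every drop of $h'$ is at most the sum of $\lambda|y_v|$ over the new nodes, which is $O(\xi)$.

So on each edge, the drop of $y$ is $|a|$ times the drop of $V$, up to an error $O(1/D+\xi)$. Choose $D$ and $\xi$ so that this error is less than $\mu/4$. The largest drop of $y$ is $1$, so $|a|\ge1/2$. The margin $|a|\mu$ exceeds twice the error, which proves the claim. ∎

## Appendix E: Proof of Theorem 3

Use (2) with $\varepsilon=1/8$ and $\eta=1/10$. We choose a large absolute constant $W$, put $A=1+9600W$, and then take $c_1$ small. Fix $C=C_i$ and $s=s_i$, noting that $s=0$ or $s\ge1$. In this appendix, $N(\cdot)$ refers to the original observed graph.

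**A shrinking core.** Alongside the run, we maintain a partition $C=K\cup X\cup Z$, starting from $K=C$. When the algorithm removes a node of $K$, we move it to $X$. The set $Z$ holds nodes that the analysis gives up, whether or not the algorithm later removes them.

For any node $w$, put $m_w=\min\{d,|N(w)\cap K|\}$. For $v\in K$, put

$$b_v=\min\Big\{W^{-1/2},\ 2\sum_{w\in N(v)\cap(R\cup Z)}(d\,m_w)^{-1/2}\Big\}.$$

When $v$ leaves $K$, freeze $b_v$ at its last value. Define

$$\phi_v=\min\{Wf_v/d_v,1\},\qquad p=b+\phi+WP\mathbf 1_{X\cup Z}+\mathbf 1_X .$$

At the start, and after each move to $X$, we *close* the partition: while some $v\in K$ has $(\Gamma p)_v\ge\eta$, move it to $Z$ and update $p$. The vector $p$ never decreases, and $\Gamma p\ge\eta$ on $X$ by (3). So (S1) and (S2) hold after each closing.

We prove by induction that every node $v$ moved to $X$ satisfies, just before the move,

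$$\sum_{w\in N(v)\cap(R\cup Z)}\frac1{m_w}\ge\frac15 . \tag{13}$$

Assume this for all moves so far, and write $z=|Z|$.

**Counting.** For $v\in N(w)\cap C$, let $m_w(v)$ be the value of $m_w$ just before $v$ left $K$, or its current value if $v\in K$. List the $\delta_w$ neighbors of $w$ in $C$, first those still in $K$ and then the others in reverse order of leaving. The $j$th has $m_w(v)\ge\min\{j,d\}$. Hence

$$\sum_v\frac1{m_w(v)}\le H_d+\frac{\delta_w}d,\qquad \sum_v(d\,m_w(v))^{-1/2}\le2+\frac{\delta_w}d .$$

Sum these bounds over $Z$, where $\delta_w\le2d$, and over the $q_i$ noise nodes adjacent to $C$. With (13), we get

$$|X|+z\le16H_d(s+z),\qquad \sum_{v\in C}b_v\le8(s+z). \tag{14}$$

**Closing stops with $z\le As$.** If $s=0$, then $p$ starts at zero, (13) excludes a first move to $X$, and no move occurs. Let $s\ge1$, and consider a first moment with $z>As$. Then $z\le(A+1)s$. Put

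$$p'=b+\phi+(W+1)P\mathbf 1_{X\cup Z}.$$

By (3), $\Gamma p'\ge\Gamma p\ge\eta$ on $Z$. Whenever $z\le(A+1)s$, (14) gives

$$\langle p',\mathbf 1\rangle=O(AWdH_ds)=O(AWc_1d|C|/\tau). \tag{15}$$

For small $c_1$, the constant part of $\Gamma p'$ is therefore at most $\eta/2$. Its centered part is then at least $\eta/2$ on $Z$.

On centered vectors, $\Gamma$ has norm at most $2$ and $P$ has norm at most $c_1/\sqrt{H_d}$. Thus

$$\frac{dz\eta^2}4\le12\Big(\|b\|^2+\|\phi\|^2+\frac{(W+1)^2c_1^2}{H_d}\operatorname{vol}(X\cup Z)\Big).$$

By (14), $\|b\|^2\le16dW^{-1/2}(s+z)$ and $\operatorname{vol}(X\cup Z)\le32dH_d(s+z)$. Also $\|\phi\|^2\le Wk_i\le Wds$. Substituting gives

$$z\le4800\big(16W^{-1/2}+32(W+1)^2c_1^2\big)(s+z)+4800Ws .$$

Choose $W$, and then $c_1$, so that the coefficient of $s+z$ is at most $1/2$. Then $z\le As$, a contradiction.

After closing, (14) gives $|C\setminus K|\le c_3H_ds$ with $c_3=16(A+1)$. For small $c_1$, this is at most $|C|/8$. Since $p\le p'$ on $K$, (15) gives (S3) for small $c_1$. Hence $K$ is shielded by $p$, and in particular is connected.

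**The next removal.** For $v\in K$, let $a_v=|N(v)\cap(R\cup Z)|$. By (3), $p_v<1/2$, so $\phi_v=Wf_v/d_v$. It follows that

$$Wa_v\le d_vp_v\le d . \tag{16}$$

Suppose the algorithm is about to remove a node of $K$. Scale its Fiedler vector $y$ so that the largest node-LFVC is $d$. Put

$$M=\max_{v\in K}|y_v-\hat y|,\qquad t=\max\{1,2M\},\qquad y'=y/t .$$

Any two values of $y'$ on $K$ differ by at most $1$.

Let $w\in R\cup Z$ be an unremoved node with a neighbor in $K$. Its node-LFVC is at most $d$, so one of its edges to $K$ has $y'$-drop at most $\sqrt{d/m_w}$. Therefore every $v\in N(w)\cap K$ satisfies

$$|y'_v-y'_w|\le\sqrt{d/m_w}+1\le2\sqrt{d/m_w}. \tag{17}$$

By Cauchy–Schwarz and (16), the $y'$-drops on the edges leaving $K$ at $v$ also sum to at most $\sqrt{a_vd}\le dW^{-1/2}$. Together with (17), this bounds their sum by $db_v\le d_vp_v$. So $y'$ satisfies (4), and Lemma 2 gives $M/t<1/8$. This forces $t=1$ and $M<1/8$.

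The removed node $v$ has node-LFVC equal to $d$. Its edges inside $K$ contribute at most $2d(2M)^2\le d/8$. By (17),

$$\frac{7d}8\le4d\sum_{w\in N(v)\cap(R\cup Z)}\frac1{m_w}.$$

This proves (13) and completes the induction.

Finally, (16) and (S3) give $\partial K\le\eta\beta|K|$ in the current graph. By Lemma 1(a), a component containing two cores has algebraic connectivity at most $\beta$. Every removed node lies in $R$ or in some $C_i\setminus K_i$, which gives the bound on removals. ∎

## Appendix F: Proof of Theorem 4

Let $C_1,C_2$ be cliques on $N=q^5$ nodes each. Add noise edges to make $R\cup C_2$ a clique. For each $j=2,\dots,q$, choose $\lfloor q/j\rfloor$ disjoint $j$-element subsets of $R$. Join each subset to its own node of $C_1$, and say that this node has *level* $j$. This is the classical bad instance for greedy vertex cover [14].

Here $s_i\le3q$ and $\tau\le1$, and the nontrivial eigenvalues of $P$ equal $-1/(N-1)$. So the hypotheses of Theorem 3 hold for large $q$.

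Suppose only nodes with a level have been removed, and let $j$ be the highest remaining level. The graph consists of two cliques, each with between $N/2$ and $2N$ nodes, joined by at most $q^2$ cross edges. Lemma 1(a) gives $\lambda\le4q^2/N\le\beta$.

Scale the Fiedler vector so that its largest drop is $1$. By Lemma 1(b), it is constant on each clique up to an error $O(q^{-3})$. Hence every cross edge has drop $1-O(q^{-3})$, and every clique edge has drop $O(q^{-3})$. The node-LFVC of each node is therefore its number of cross edges plus $O(1/q)$.

A node of level $j$ has $j$ cross edges. A noise node has at most one for each of the levels $2,\dots,j$, so at most $j-1$ in total. The next removal is therefore a node of level $j$.

The graph stays connected until all nodes with a level are gone. This takes

$$\sum_{j=2}^q\lfloor q/j\rfloor\ge q(\ln q-2)$$

removals. ∎
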